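# Gaussian Approximation for Averaged Q-Learning without a Unique Optimal Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limit law of Polyak–Ruppert averaged Q-learning along a single Markov trajectory, without assuming that the optimal policy is unique. The fluctuations of the average are approximately Gaussian at scale $n^{-1/2}$, with an error bound that does not involve the action gaps. Ties shift its center by an amount of order $\sqrt{\alpha_n}$, where $\alpha_n$ is the step size. We give a necessary and sufficient linear-algebraic condition for this shift to vanish, and hence for the classical central limit theorem to hold. We then show that a fixed combination of two runs, with steps $\alpha_k$ and $4\alpha_k$, is $\sqrt n$-normal around the optimal action values and state values, with or without ties. Its rate in convex distance is $n^{-1/6}$ up to logarithms, and no step-size exponent gives a better worst-case rate. This yields model-free confidence intervals for the optimal value.

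## 1 Introduction

Q-learning (Watkins and Dayan 1992) is the basic model-free method for estimating the optimal action-value function $Q^\star$ of a Markov decision process (MDP). Consider finite state and action sets $\mathcal S,\mathcal A$, a discount factor $\gamma\in(0,1)$, and a trajectory $z_k=(s_k,a_k)$ with rewards $R_k$. Writing $\mathsf MQ(s)=\max_aQ(s,a)$, the algorithm is

$$Q_{k+1}=Q_k+\alpha_k e_{z_k}\{R_k+\gamma\mathsf MQ_k(s_{k+1})-Q_k(z_k)\}.\tag{1}$$

We take $\alpha_k\asymp k^{-\omega}$ with $1/2<\omega<1$. If the optimal policy is unique, the average $\bar Q_n=n^{-1}\sum_{k<n}Q_k$ satisfies

$$\sqrt n(\bar Q_n-Q^\star)\Rightarrow\mathcal N(0,G^{-1}\Sigma G^{-\top}),\tag{2}$$

where $-G$ is the Jacobian of the mean update at $Q^\star$ and $\Sigma$ is the noise covariance.

Uniqueness fails in simple problems, such as a grid with two symmetric routes to the goal. The Jacobian then does not exist, and the linearization error is as large as the error of the iterate. We ask what replaces (2), and whether Q-learning still admits a Gaussian approximation (GAR) that supports inference. Our contributions are as follows.

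- We prove a GAR bound for the average whose constants do not depend on the action gaps (Theorem 1). We identify the limiting center and covariance (Theorem 2), and characterize the problems for which (2) holds (Theorem 3). It fails whenever a tied optimal action has a noisy Bellman target.
- We show that extrapolating two runs restores $\sqrt n$-normality around both $Q^\star$ and $V^\star=\mathsf MQ^\star$, with no loss of variance when (2) holds (Theorem 4). The GAR rate is $n^{1/2-\omega}+n^{-(1-\omega)/2}$, which is sharp up to logarithms for every $\omega$ (Theorem 5). The resulting intervals do not require detecting ties.

**Notations.** Let $d=|\mathcal S||\mathcal A|$. We write $\|\cdot\|$ for the sup norm, $|\cdot|$ for the Euclidean or operator norm, and $\|\xi\|_p=\mathbb E^{1/p}|\xi|^p$. Throughout, $n\ge3$, and the iteration indices $k,t$ lie in $[0,n]$. The relations $u\lesssim v$ and $u\lesssim_{\log}v$ mean $u\le Cv$ and $u\le C(\log n)^Cv$. The relation $\|\xi\|_p\lesssim_{\log}v$ means $\|\xi\|_p\le C(p\log n)^Cv$ for all $p\ge2$. Constants may depend on the sampling mechanism, $\gamma$, the step-size parameters, the target functional and the number of batches. They do not depend on the mean rewards.

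**Related works.** Averaging goes back to Ruppert (1988) and Polyak and Juditsky (1992). Central limit theorems for averaged Q-learning appear in Li, Yang, et al. (2023) and Li, Liang and Zhang (2023). Rates are studied by Rubtsov et al. (2026) and Liu (2026). The proofs of (2) known to us assume a unique optimal policy or a quadratic bound on the linearization error.

The closest work is Zhang, Huo, Chen and Xie (2024). For a constant step $\alpha$ and independent samples, they show that ties can produce a stationary bias of order $\sqrt\alpha$, and they reduce it by Richardson–Romberg extrapolation. Both this scaling and the extrapolation we use are theirs. Inference also requires an $o(n^{-1/2})$ residual bias and a limit law for the average, which we prove for decreasing steps and Markov data. Distributional expansions of Q-learning are also the subject of the recent preprint of Wang (2026), with which we have not made a detailed comparison.

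Other estimators handle ties by sequential sample splitting (Luedtke and van der Laan 2016; Shi et al. 2022) or by smoothing the maximum (Lu et al. 2026). They do not describe the recursion (1). To our knowledge, ours are the first GAR rates for averaged Q-learning with ties.

## 2 Gaussian approximation for nonlinear statistics

Let $\rho^{\rm Conv}$ be the largest difference between two laws over convex sets. As in Butyrin et al. (2025), we separate a leading term from a remainder and control the remainder through moments of order $\log n$. Here the leading term is nonlinear in the noise, so we reduce it to a sum of 1-dependent blocks. We use the following known results.

**Proposition 1.** *Let $\mathcal G=\mathcal N(m,\Gamma)$ on $\mathbb R^q$, with $\Gamma\succeq\lambda I$ and $\lambda>0$. There is a constant $c_q$, depending only on $q$, such that:*

1. *(Fang 2016.) If $\xi_1,\dots,\xi_N$ are centered and 1-dependent, $|\xi_j|\le\beta$, and their sum has covariance $\Gamma$, then $\rho^{\rm Conv}(m+\sum_j\xi_j,\mathcal G)\le c_qN\beta^3\lambda^{-3/2}$.*
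2. *(By the perimeter bound of Ball 1993.) For any random vectors $T,R$ and $\epsilon>0$,*
$$\rho^{\rm Conv}(T+R,\mathcal G)\le\rho^{\rm Conv}(T,\mathcal G)+c_q\epsilon\lambda^{-1/2}+\mathbb P(|R|>\epsilon).$$
3. *(Devroye, Mehrabian and Reddad 2018.) We have $\rho^{\rm Conv}(\mathcal N(m',\Gamma'),\mathcal G)\le c_q(\lambda^{-1/2}|m-m'|+\lambda^{-1}|\Gamma-\Gamma'|)$.*

**Proposition 2** (Bashtova and Shashkin 2022). *Let $S$ be a vector-valued cumulative process with $S(0)=0$: its increments split into i.i.d. cycles, the first of length $t_1$. Suppose that $\mathbb ES(t_1)=0$, and that $t_1$ and $\sup_{u\le t_1}|S(u)|$ each have a finite exponential moment. Then $S$ can be coupled with a Brownian motion $W$ of covariance $\operatorname{Cov}(S(t_1))/\mathbb Et_1$ so that*

$$\mathbb P\Big(\sup_{u\le t}|S(u)-W_u|\ge C\log t+x\Big)\le Ce^{-x/C},\qquad t\ge1,\ x>0.$$

## 3 GAR for averaged Q-learning

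**Assumptions and definitions.** All results below use the following two assumptions.

**A1.** Given the past, $(s_{k+1},\eta_k)$ is drawn from a fixed kernel at $z_k$, and $a_{k+1}$ is drawn from a fixed behavior policy at $s_{k+1}$. Rewards are $R_k=r(z_k)+\eta_k$, with $\|r\|\le1$, $|\eta_k|\le1$ and $\mathbb E[\eta_k\mid z_k]=0$. The chain $(z_k)$ is irreducible and aperiodic on $\mathcal S\times\mathcal A$.

**A2.** The steps are $\alpha_k=\alpha(k)$, where $\alpha(t)=c_0(t+k_0)^{-\omega}$, $1/2<\omega<1$, $k_0\ge1$ and $0<\alpha_0\le1/4$. The initial point is deterministic, with $\|Q_0\|\le2/(1-\gamma)$.

Let $P$ be the transition matrix from pairs to states, $\mu$ the invariant law of $(z_k)$, and $D=\operatorname{diag}(\mu)$. The noise at the solution is the martingale difference

$$\varepsilon_k=e_{z_k}\{R_k+\gamma V^\star(s_{k+1})-Q^\star(z_k)\}.$$

Its stationary covariance is $\Sigma=\operatorname{diag}(\mu(z)\sigma^2(z))$, where $\sigma^2(z)=\operatorname{Var}(R_k+\gamma V^\star(s_{k+1})\mid z_k=z)$.

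Let $\mathcal A^\star(s)$ be the set of optimal actions at $s$, and put $\mathsf M_\star x(s)=\max_{a\in\mathcal A^\star(s)}x(s,a)$. Let $\Delta$ be the smallest *positive* value of $V^\star(s)-Q^\star(s,a)$, with $\Delta=\infty$ if there is none. Thus $\Delta>0$ in every MDP. The mean update and its directional derivative at $Q^\star$ are

$$h(x)=D\{\gamma P(\mathsf M(Q^\star+x)-V^\star)-x\},\qquad H(x)=D\{\gamma P\mathsf M_\star x-x\}.$$

Both maps vanish at zero and are 2-Lipschitz. With $\kappa=(1-\gamma)\min_z\mu(z)$, a coordinatewise estimate gives

$$\|x+\alpha h(x)-y-\alpha h(y)\|\le(1-\kappa\alpha)\|x-y\|,\qquad0\le\alpha\le1,\tag{3}$$

and the same holds for $H$.

We estimate $f(Q^\star)$, where $f(Q)=F_1Q+F_2\mathsf MQ$ for fixed matrices $F_1,F_2$. Set

$$\varphi(x)=F_1x+F_2\mathsf M_\star x,\qquad\bar f_n=n^{-1}\sum_{k<n}f(Q_k).$$

### 3.1 Moment bounds

For a Brownian motion $W$ of covariance $\Sigma$, define

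$$X_{k+1}=X_k+\alpha_k\{h(X_k)+W_{k+1}-W_k\},\qquad X_0=0.\tag{4}$$

For $c\in\{1,4\}$, a superscript $(c)$ means that (1) or (4) is run with steps $c\alpha_k$ on the same trajectory or the same $W$.

**Proposition 3.** *The trajectory and $W$ can be coupled so that, for both values of $c$,*

$$\|Q_k^{(c)}-Q^\star\|_p\lesssim_{\log}\sqrt{\alpha_k},\qquad\|Q_k^{(c)}-Q^\star-X_k^{(c)}\|_p\lesssim_{\log}\alpha_k.$$

The gaps do not enter because (4) retains the exact nonlinear drift.

### 3.2 GAR uniformly in the action gaps

Let $m_n$ and $\Gamma_n$ be the mean and covariance of $n^{-1/2}\sum_{k<n}\{f(Q^\star+X_k)-f(Q^\star)\}$.

**Theorem 1.** *If $\Gamma_n\succeq\lambda I$ for some $\lambda\in(0,1]$, then*

$$\rho^{\rm Conv}\big(\sqrt n(\bar f_n-f(Q^\star)),\mathcal N(m_n,\Gamma_n)\big)\lesssim_{\log}\lambda^{-3/2}\big(n^{1/2-\omega}+n^{-(1-\omega)/2}\big).$$

**Proof sketch.** Proposition 3 accounts for the first term. By (3), the recursion (4) forgets its past after about $n^\omega\log n$ steps. Its average is therefore close to a sum of about $n^{1-\omega}/\log n$ blocks that are 1-dependent. Appendix B gives the full proof.

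**Discussion.** The theorem covers exact ties and gaps that shrink with $n$ at any speed. Proposition 4 below supplies a lower bound on $\Gamma_n$ that is also free of the gaps.

### 3.3 The limit law

Let $B$ be a two-sided Brownian motion of covariance $\Sigma$. By Lemma 4, the equation

$$dZ^{(c)}_\tau=c\{H(Z^{(c)}_\tau)\,d\tau+dB_\tau\}\tag{5}$$

has a unique stationary solution. Write $Z=Z^{(1)}$ and define

$$b_f=\mathbb E\varphi(Z_0),\qquad\Gamma=\int_{\mathbb R}\operatorname{Cov}(\varphi(Z_u),\varphi(Z_0))\,du,$$

$$\bar a_n=\frac1n\int_0^n\sqrt{\alpha(t)}\,dt,\qquad\delta_n=(1+\Delta^{-1})n^{1/2-\omega}+n^{-(1-\omega)/2}.$$

**Theorem 2.** *If $\Gamma\succeq\lambda I$ for some $\lambda\in(0,1]$, then*

$$\rho^{\rm Conv}\big(\sqrt n(\bar f_n-f(Q^\star)-\bar a_nb_f),\mathcal N(0,\Gamma)\big)\lesssim_{\log}\lambda^{-3/2}\delta_n.$$

To decide when the shift vanishes, fix any deterministic optimal policy $\pi$. Put $x_\pi(s)=x(s,\pi(s))$ and $Gx=D(x-\gamma Px_\pi)$. Let $\mathcal E$ be the space of vectors $x$ for which $x(s,\cdot)$ is constant on $\mathcal A^\star(s)$ for every $s$. Consider the condition

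$$\operatorname{range}(G^j\Sigma)\subseteq\mathcal E,\qquad j=0,\dots,d-1.\tag{6}$$

**Theorem 3.** *The vector $b=\mathbb EZ_0$ is nonnegative, and $b=0$ if and only if (6) holds. Under (6), the limit theorem (2) holds. Otherwise,*

$$n^{\omega/2}(\bar Q_n-Q^\star)\to\frac{\sqrt{c_0}}{1-\omega/2}\,b\ne0\quad\text{in }L^2.$$

**Proof sketch.** Since $H$ is positively homogeneous, $X_k/\sqrt{\alpha_k}$ tracks $Z$ on the clock $\tau(t)=\int_0^t\alpha$. The mean of $Z$ vanishes exactly when the noise never separates tied actions, and (6) expresses this. Appendix C proves both theorems.

**Discussion.** With a unique optimal policy, $\mathcal E=\mathbb R^d$ and (6) holds. If a tied optimal action has $\sigma^2(s,a)>0$, then (6) already fails for $j=0$. At a coordinate with $b(z)>0$, every interval centered at $\bar Q_n(z)$ with length $O_{\mathbb P}(n^{-1/2})$ has coverage tending to zero.

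## 4 GAR for extrapolated Q-learning

Multiplying the step by four doubles the shift. We therefore consider

$$\hat f_n=\frac1n\sum_{k<n}\big\{2f(Q^{(1)}_k)-f(Q^{(4)}_k)\big\}.\tag{7}$$

Define $\Gamma^{\rm ex}$ in the same way as $\Gamma$, with $2\varphi(Z^{(1)})-\varphi(Z^{(4)})$ in place of $\varphi(Z)$.

**Theorem 4.** *If $\Gamma^{\rm ex}\succeq\lambda I$ for some $\lambda\in(0,1]$, then*

$$\rho^{\rm Conv}\big(\sqrt n(\hat f_n-f(Q^\star)),\mathcal N(0,\Gamma^{\rm ex})\big)\lesssim_{\log}\lambda^{-3/2}\delta_n.$$

*Weak convergence to $\mathcal N(0,\Gamma^{\rm ex})$ holds without nondegeneracy. Under (6), $\Gamma^{\rm ex}=\Gamma=FG^{-1}\Sigma G^{-\top}F^\top$, where $Fx=F_1x+F_2x_\pi$.*

**Theorem 5.** *For every $\gamma$ and every step-size sequence in A2, there are an MDP satisfying A1 and a scalar $f$, with $\Delta=\infty$ and $\Gamma^{\rm ex}>0$, such that for all large $n$,*

$$\rho^{\rm Conv}\big(\sqrt n(\hat f_n-f(Q^\star)),\mathcal N(0,\Gamma^{\rm ex})\big)\ge(\log n)^{-C}\delta_n.$$

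**Proof sketch.** Brownian scaling gives $\mathbb E\varphi(Z^{(4)}_0)=2b_f$, so the shifts cancel. For the lower bound, we compute the residual bias in two small MDPs. See Appendices C and D.

**Discussion.** The best exponent is $\omega=2/3$, which gives $n^{-1/6}$. Theorem 5 concerns the estimator (7) and is not a minimax bound. Some dependence on $\Delta$ is to be expected, since a maximum has no locally asymptotically unbiased estimator at a tie (Hirano and Porter 2012). To estimate $V^\star$, the estimator (7) takes the maximum before averaging.

## 5 Application to confidence intervals

Call a scalar $f$ a *value functional* if $f(Q+t\mathbf 1)=f(Q)+t$. Examples are $Q(s,a)$, $\mathsf MQ(s)$, and the mean of $\mathsf MQ$ under an initial distribution. Put $v_0=\min_z\sigma^2(z)/(1-\gamma)^2$.

**Proposition 4.** *For a value functional, $\Gamma_n\ge(1-C/n)v_0$ and $\min(\Gamma,\Gamma^{\rm ex})\ge v_0$.*

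We use batch means (see Glynn and Iglehart 1990). Fix $L\ge2$ dividing $n$, and split the terms of (7) into $L$ consecutive batches of equal size. Let $\hat s^2$ be the sample variance of the batch averages. Let $t_\vartheta$ be the $1-\vartheta/2$ quantile of Student's law with $L-1$ degrees of freedom.

**Corollary 1.** *If $f$ is scalar and $\Gamma^{\rm ex}\ge\lambda$ for some $\lambda\in(0,1]$, then for every $\vartheta\in(0,1)$,*

$$\Big|\mathbb P\big(|\hat f_n-f(Q^\star)|\le t_\vartheta\hat s/\sqrt L\big)-(1-\vartheta)\Big|\lesssim_{\log}\lambda^{-3/2}\delta_n,$$

*and $\hat s=O_{\mathbb P}(n^{-1/2})$.*

The procedure stores two Q-tables and $L$ numbers.

## 6 Conclusion

Ties preserve the Gaussian fluctuations of averaged Q-learning, but move their center unless (6) holds. A second run removes this shift accurately enough for inference. We have not tracked the dependence of the constants on the dimension, horizon or mixing time. It also remains open whether further extrapolation can improve on $n^{-1/6}$.

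## A High-order moment bounds

Everything in this appendix applies equally to the steps $4\alpha_k$. Let $\Pi_{j,k}=\prod_{j\le i<k}(1-\kappa\alpha_i)$. For each fixed $s\ge0$,

$$\Pi_{0,k}+\sum_{j<k}\alpha_j\Pi_{j+1,k}(j+k_0)^{-s}\lesssim(k+k_0)^{-s},\qquad\alpha_j\sum_{k>j}\Pi_{j+1,k}\lesssim1.\tag{8}$$

Indeed, $\Pi_{j+1,k}\le C\exp(-k^{1-\omega}/C)$ when $k>2j$. When $j<k\le2j$, use the telescoping bound $\sum_j\alpha_j\Pi_{j+1,k}\le1/\kappa$ for the first estimate and a geometric series for the second. The estimates also hold with $\kappa$ replaced by 1.

Following Tsitsiklis (1994), we subtract an exponential average of the noise. For a sequence $u$, define

$$\langle u\rangle_0=0,\qquad\langle u\rangle_{k+1}=(1-\alpha_k)\langle u\rangle_k+\alpha_ku_k.$$

**Lemma 1.** *Let $x_{k+1}=x_k+\alpha_k(h(x_k)+u_k)$, $y_{k+1}=y_k+\alpha_k(h(y_k)+v_k)$, and $w=\langle u-v\rangle$. Then*

$$\|x_k-y_k\|\le\|w_k\|+\Pi_{0,k}\|x_0-y_0\|+3\sum_{j<k}\alpha_j\Pi_{j+1,k}\|w_j\|.$$

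*Proof.* The difference $o_k=x_k-y_k-w_k$ satisfies

$$o_{k+1}=[x_k+\alpha_kh(x_k)]-[y_k+w_k+\alpha_kh(y_k+w_k)]+\alpha_k[h(y_k+w_k)-h(y_k)+w_k].$$

By (3), $\|o_{k+1}\|\le(1-\kappa\alpha_k)\|o_k\|+3\alpha_k\|w_k\|$. Iterating proves the claim. ∎

By (8), a polynomially decaying moment bound on $w_k$ therefore passes to $x_k-y_k$. The lemma is pathwise, so the two sequences need not be adapted to a common filtration.

**Lemma 2.** *Fix $s\ge0$.*

1. *If $\|u_k\|_p\lesssim_{\log}(k+k_0)^{-s}$, then $\langle u\rangle_k$ obeys the same bound.*
2. *If $u$ is also a martingale difference sequence, the bound improves by a factor $\sqrt{\alpha_k}$.*
3. *If $u_k=y_{k+1}-y_k$ and $\|y_k\|_p\lesssim_{\log}1$, then $\|\langle u\rangle_k\|_p\lesssim_{\log}\alpha_k$.*

*Proof.* Parts 1 and 2 follow from (8) with the Minkowski and Burkholder inequalities. For part 3, put $o_k=\langle u\rangle_k-\alpha_ky_k$. Then

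$$o_{k+1}=(1-\alpha_k)o_k-\alpha_k^2y_k+(\alpha_k-\alpha_{k+1})y_{k+1}.$$

Since $\alpha_k-\alpha_{k+1}\lesssim\alpha_k^2$, (8) applies again. ∎

*Proof of Proposition 3.* **(I) Coupling.** Condition on $z_0$, and consider the bounded martingale differences

$$\zeta_k=e_{z_k}\otimes\big(\eta_k,\ e_{s_{k+1}}-P(\cdot\mid z_k)\big).$$

Their partial sums form a cumulative process, with cycles ending at returns to $z_0$. Return times have exponential tails. By optional stopping, a cycle sum has mean zero, and its covariance is the mean cycle length times the stationary covariance of $\zeta_k$.

Apply Proposition 2 in the range of that covariance, which contains every $\zeta_k$ almost surely. This coupling does not involve $r$. The vector $\varepsilon_k$ is a linear image of $\zeta_k$, with coefficients bounded uniformly in $r$. Hence there is a Brownian motion $W$ of covariance $\Sigma$ with

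$$\Big\|\sum_{j<k}\varepsilon_j-W_k\Big\|_p\lesssim_{\log}1.\tag{9}$$

**(II) Noise decomposition.** Put $\theta_k=Q_k-Q^\star$ and $g=D^{-1}h$. Induction gives $\|Q_k\|\le2/(1-\gamma)$, so $\|\theta_{k+1}-\theta_k\|\lesssim\alpha_k$. Equation (1) becomes

$$\theta_{k+1}=\theta_k+\alpha_k\{h(\theta_k)+\varepsilon_k+u_k\},$$

$$u_k=\gamma e_{z_k}(e_{s_{k+1}}-P(\cdot\mid z_k))^\top(\mathsf MQ_k-V^\star)+(e_{z_k}e_{z_k}^\top-D)g(\theta_k).$$

We treat the last term by the Poisson equation (Benveniste, Métivier and Priouret 1990). Let $\mathcal P$ be the kernel of $(z_k)$, and solve $\Psi(z)-\mathcal P\Psi(z)=e_ze_z^\top-D$. The last term equals

$$[\Psi(z_{k+1})-\mathcal P\Psi(z_k)]g(\theta_k)+[\Psi(z_k)g(\theta_k)-\Psi(z_{k+1})g(\theta_{k+1})]+\Psi(z_{k+1})[g(\theta_{k+1})-g(\theta_k)].$$

Thus $u_k$ is the sum of a martingale difference bounded by $C\|\theta_k\|$, an increment of a bounded sequence, and a term bounded by $C\alpha_k$.

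**(III) Comparison.** Since $\theta_k$ is bounded, Lemma 2 gives $\|\langle\varepsilon+u\rangle_k\|_p\lesssim_{\log}\sqrt{\alpha_k}$. Lemma 1 with $y=v=0$ proves the first claim.

Using that claim in Lemma 2 gives $\|\langle u\rangle_k\|_p\lesssim_{\log}\alpha_k$. By (9) and Lemma 2(3), the exponential average of $\varepsilon_k-(W_{k+1}-W_k)$ obeys the same bound. Lemma 1 with $y=X$ proves the second claim. ∎

## B CLT uniformly in the action gaps

We treat both estimators and their batch averages together. Fix $(\nu_1,\nu_4)\in\{(1,0),(2,-1)\}$ and $L\ge1$ dividing $n$. Put $I_i=[(i-1)n/L,\,in/L)$, and let $T_n$ have components

$$T_{n,i}=\sqrt{L/n}\sum_{k\in I_i}\sum_c\nu_c\{f(Q^{(c)}_k)-f(Q^\star)\},\qquad1\le i\le L.$$

Define $T_n^X$ by replacing $Q_k^{(c)}$ with $Q^\star+X_k^{(c)}$. Since $f$ is Lipschitz, Proposition 3 gives

$$\|T_n-T_n^X\|_p\lesssim_{\log}n^{1/2-\omega}.\tag{10}$$

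**Lemma 3.** *We have $\|T_n^X-\mathbb ET_n^X\|_p\lesssim\sqrt p$. If $\operatorname{Cov}T_n^X\succeq\lambda I$ with $\lambda\in(0,1]$, then*

$$\rho^{\rm Conv}\big(T_n,\mathcal N(\mathbb ET_n^X,\operatorname{Cov}T_n^X)\big)\lesssim_{\log}\lambda^{-3/2}\big(n^{1/2-\omega}+n^{-(1-\omega)/2}\big).$$

Theorem 1 is the case $L=1$, $\nu=(1,0)$.

*Proof.* Write $W_{i+1}-W_i=\Sigma^{1/2}\chi_i$, with independent standard Gaussian vectors $\chi_i$. By (3), changing $\chi_i$ by $v$ changes $X_k^{(c)}$ by at most $C\alpha_i\Pi_{i+1,k}|v|$ for $k>i$. By (8), $T_n^X$ is therefore $Cn^{-1/2}$-Lipschitz in each $\chi_i$. It is jointly $C$-Lipschitz by Cauchy–Schwarz, and Gaussian concentration proves the first claim.

For the second claim, we may assume that $n$ is large and $\lambda\ge1/n$. Choose $\ell\asymp n^\omega\log n$ with $(1-\kappa\alpha_n)^\ell\le n^{-5}$. Split $\{0,\dots,n-1\}$ into consecutive blocks $J_1,\dots,J_N$ of length $\ell$, the last possibly shorter.

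For $k\in J_j$ with $j\ge2$, define $\tilde X_k^{(c)}$ by restarting (4) from zero at the beginning of $J_{j-1}$. On $J_1$, set $\tilde X=X$. By (3) and Proposition 3, $\|X_k^{(c)}-\tilde X_k^{(c)}\|_2\lesssim_{\log}n^{-5}$.

Let $\xi_j$ be the centered contribution of $J_j$ to $T_n^X$, computed with $\tilde X$. It depends only on the $\chi_i$ with $i\in J_{j-1}\cup J_j$, so the $\xi_j$ are 1-dependent. The argument of the first paragraph shows that $\xi_j$ is $C\sqrt{\ell/n}$-Lipschitz in these variables.

Truncate $\xi_j$ at $\beta=C'\sqrt{\ell\log n/n}$ and recenter it, obtaining $\xi_j^\circ$ with $|\xi_j^\circ|\le2\beta$. For large $C'$, Gaussian concentration gives $\|\xi_j-\xi_j^\circ\|_2\le n^{-5}$. Consequently,

$$\Big\|T_n^X-\mathbb ET_n^X-\sum_j\xi_j^\circ\Big\|_2\lesssim n^{-4}.\tag{11}$$

In particular, the covariances of $T_n^X$ and $\sum_j\xi_j^\circ$ differ by $O(n^{-4})$.

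Apply Proposition 1(1), noting that $N\beta^3\lesssim_{\log}n^{-(1-\omega)/2}$, and adjust the covariance by part 3. By (10) with $p=2\log n$, (11) and Markov's inequality,

$$\Big|T_n-\mathbb ET_n^X-\sum_j\xi_j^\circ\Big|\lesssim_{\log}n^{1/2-\omega}$$

outside an event of probability $O(n^{-2})$. Proposition 1(2) completes the proof. ∎

## C Limiting mean and covariance

**Lemma 4.** *Equation (5) has a unique stationary solution. The processes $Z^{(1)},Z^{(4)}$ are jointly stationary, $\|Z_0^{(c)}\|_p\lesssim\sqrt p$, and $Z_0^{(4)}$ has the law of $2Z_0^{(1)}$. The process $U_\tau=\sum_c\nu_c\varphi(Z_\tau^{(c)})$ satisfies $|\operatorname{Cov}(U_u,U_0)|\lesssim e^{-\kappa|u|}$.*

Put $\Gamma_U=\int_{\mathbb R}\operatorname{Cov}(U_u,U_0)\,du$.

**Lemma 5.** *For each $i\le L$,*

$$\Big|\mathbb ET^X_{n,i}-\sqrt{L/n}\Big(\int_{I_i}\sqrt\alpha\Big)\mathbb EU_0\Big|+|\operatorname{Cov}T_n^X-\mathrm{Id}_L\otimes\Gamma_U|\lesssim_{\log}\delta_n.$$

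We first deduce the main results, and then prove the two lemmas.

*Proof of Theorem 2 and the convergence claims of Theorem 4.* By Lemma 4 and homogeneity, $\mathbb EU_0=b_f$ for $\nu=(1,0)$, and $\mathbb EU_0=0$ for $\nu=(2,-1)$.

If the bound in Lemma 5 exceeds $\lambda/2$, the claimed inequalities are trivial. Otherwise $\operatorname{Cov}T_n^X\succeq\lambda I/2$. Apply Lemma 3, and replace the mean and covariance using Lemma 5 and Proposition 1(3). With $L=1$, this proves both bounds. For $\nu=(2,-1)$ and any fixed $L$, it gives

$$\rho^{\rm Conv}\big(T_n,\mathcal N(0,\mathrm{Id}_L\otimes\Gamma^{\rm ex})\big)\lesssim_{\log}\lambda^{-3/2}\delta_n.\tag{12}$$

If $\Gamma_U$ is singular, consider scalar projections of the statistics in the two theorems. A projection with positive limiting variance is covered above. A projection with zero limiting variance tends to zero in $L^2$, by (10) and Lemma 5. The Cramér–Wold device gives weak convergence for both estimators. ∎

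*Proof of Corollary 1.* The studentized error is the one-sample $t$-statistic of $T_{n,1},\dots,T_{n,L}$. The sample standard deviation is convex, so the noncoverage event is a union of two disjoint convex sets. Each has probability $\vartheta/2$ under the Gaussian law in (12). Tightness of $T_n$ gives the bound on $\hat s$. ∎

*Proof of Theorem 3 and the covariance claim of Theorem 4.* Stationarity in (5) gives $\mathbb EH(Z_0)=0$. Hence

$$b=\gamma P\,\mathbb E\mathsf M_\star Z_0\ge\gamma Pb_\pi.$$

It follows that $\min b\ge\gamma\min b$, so $b\ge0$.

The stationary solution of $dO^{(c)}=c(-GO^{(c)}d\tau+dB)$ is a centered Gaussian process. Its marginal covariance is $c\int_0^\infty e^{-Gu}\Sigma e^{-G^\top u}du$, whose range is $\mathcal R=\sum_{j<d}\operatorname{range}(G^j\Sigma)$.

Under (6), $\mathcal R\subseteq\mathcal E$. Since $H=-G$ on $\mathcal E$, uniqueness gives $Z^{(c)}=O^{(c)}$, and so $b=0$. Also $\varphi=F$ on $\mathcal E$, and

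$$\int_0^TZ_\tau^{(c)}d\tau=G^{-1}\{B_T-(Z^{(c)}_T-Z^{(c)}_0)/c\}.$$

Since $\nu_1+\nu_4=1$, we obtain

$$\Gamma_U=\lim_{T\to\infty}T^{-1}\operatorname{Cov}\Big(\int_0^TU_\tau\,d\tau\Big)=FG^{-1}\Sigma G^{-\top}F^\top.$$

Taking $f(Q)=Q$ in the weak convergence proved above gives (2).

Conversely, suppose that $b=0$. Then $\mathbb E\mathsf M_\star Z_0\ge0$ and $P\,\mathbb E\mathsf M_\star Z_0=0$. Every state is a possible successor of some pair, so $\mathbb E\mathsf M_\star Z_0=0$. For $a\in\mathcal A^\star(s)$, the nonnegative variable $\mathsf M_\star Z_0(s)-Z_0(s,a)$ thus has mean zero. By stationarity and continuity, $Z$ stays in $\mathcal E$. It therefore equals $O^{(1)}$, which forces $\mathcal R\subseteq\mathcal E$.

Finally, (10) and Lemma 5 give $\|\bar Q_n-Q^\star-\bar a_nb\|_2=O(n^{-1/2})$ for a fixed MDP. Since $\bar a_n\sim\sqrt{c_0}\,n^{-\omega/2}/(1-\omega/2)$, the last assertion of Theorem 3 follows. ∎

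*Proof of Lemma 4.* By (3), the distance between two solutions driven by the same $B$ contracts at rate at least $\kappa$.

Let $Z^{[u]}$ solve (5) from zero at time $u$. Let $O$ solve $dO=c(-O\,d\tau+dB)$ from the same initial condition. The difference $o=Z^{[u]}-O$ satisfies $o'=c\{H(o+O)+O\}$. By (3), the upper right derivative of $\|o\|$ is at most $-c\kappa\|o\|+3c\|O\|$. Hence $\|Z_\tau^{[u]}\|_p\lesssim\sqrt p$, uniformly in $u\le\tau$.

Contraction now shows that $Z^{[u]}$ converges locally uniformly in $L^p$ as $u\to-\infty$. The limits for $c=1,4$ are jointly stationary solutions, and contraction also gives uniqueness. Moreover,

$$\|Z_\tau^{(c)}-Z_\tau^{[0]}\|_2\lesssim e^{-\kappa\tau},\qquad\tau\ge0.$$

Since $Z^{[0]}$ is independent of the noise before time zero, the covariance bound follows.

By homogeneity, $2Z^{(1)}_{4\tau}$ solves (5) with $c=4$ and Brownian motion $B_{4\tau}/2$. This proves the identity in law. ∎

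*Proof of Lemma 5.* Put $\tau(t)=\int_0^t\alpha$ and $B_{\tau(t)}=\int_0^t\sqrt\alpha\,dW$. Extend $B$ independently to negative times. By homogeneity, $Y_t^{(c)}=\sqrt{\alpha(t)}\,Z^{(c)}_{\tau(t)}$ satisfies

$$dY_t^{(c)}=c\alpha(t)\{H(Y_t^{(c)})\,dt+dW_t\}-\frac{\omega}{2(t+k_0)}Y_t^{(c)}dt.\tag{13}$$

Thus $\|Y_t^{(c)}\|_p\lesssim_{\log}\sqrt{\alpha(t)}$, and $\|Y_t^{(c)}-Y_k^{(c)}\|_p\lesssim_{\log}\alpha_k$ for $t\in[k,k+1]$.

The vectors $\mathsf M(Q^\star+x)-V^\star$ and $\mathsf M_\star x$ agree when $\|x\|\le\Delta/2$, and both have norm at most $\|x\|$. Therefore

$$\|h(x)-H(x)\|+|f(Q^\star+x)-f(Q^\star)-\varphi(x)|\lesssim\|x\|^2/\Delta.\tag{14}$$

Integrate (13) over $[k,k+1]$, using (14) and $|\alpha(t)-\alpha_k|\lesssim\alpha_k^2$. This gives

$$Y^{(c)}_{k+1}=Y^{(c)}_k+c\alpha_k\{h(Y^{(c)}_k)+W_{k+1}-W_k+v_k\},$$

$$\|v_k\|_p\lesssim_{\log}(1+\Delta^{-1})\alpha_k+(k+k_0)^{\omega/2-1}.$$

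By Lemmas 1 and 2(1), $X_k^{(c)}-Y_k^{(c)}$ obeys the same bound as $v_k$. Sum over $k$, use (14) again, and replace sums by integrals. We obtain

$$\|T_n^X-T_n^Y\|_2\lesssim_{\log}\delta_n,\qquad T^Y_{n,i}:=\sqrt{L/n}\int_{I_i}\sqrt{\alpha(t)}\,U_{\tau(t)}\,dt.\tag{15}$$

This proves the claim about the mean.

For the covariance, write $T^Y_{n,i}=\int w_i(\tau)U_\tau\,d\tau$, where

$$w_i(\tau(t))=\sqrt{L/(n\alpha(t))}\,\mathbf 1\{t\in I_i\}$$

and $w_i$ vanishes at negative times. These functions are orthonormal in $L^2(\mathbb R)$. Their suprema and total variations are $O(n^{(\omega-1)/2})$, so

$$\Big|\int w_i(\tau+u)w_j(\tau)\,d\tau-\mathbf 1\{i=j\}\Big|\lesssim|u|\,n^{\omega-1}.$$

Integrating against $\operatorname{Cov}(U_u,U_0)$ gives $|\operatorname{Cov}T_n^Y-\mathrm{Id}_L\otimes\Gamma_U|\lesssim n^{\omega-1}$. Both $T_n^X$ and $T_n^Y$ have bounded covariances, so (15) and Cauchy–Schwarz finish the proof. ∎

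## D Lower bounds

*Proof of Proposition 4.* We may assume $v_0>0$. Take $L=1$ and either choice of $\nu$. Add $t(1-\gamma)\mu$ to every increment of $W$, and call the resulting solution of (4) $X'$.

Since $h(x-t\mathbf 1)=h(x)+t(1-\gamma)\mu$, the sequence $X'-t\mathbf 1$ solves the original recursion from $-t\mathbf 1$. By (3), $\|X_k'-t\mathbf 1-X_k\|\le|t|\Pi_{0,k}$ for both values of $c$. Hence $T_n^X$ changes by $t\sqrt n+O(|t|/\sqrt n)$.

The Fisher information of this Gaussian shift family is

$$n(1-\gamma)^2\sum_z\mu(z)/\sigma^2(z)\le n/v_0.$$

The Cramér–Rao inequality gives $\operatorname{Var}T_n^X\ge(1-C/n)v_0$. Lemma 5 transfers the bound to $\Gamma$ and $\Gamma^{\rm ex}$. ∎

*Proof of Theorem 5.* Take $L=1$ and $\nu=(2,-1)$. For a fixed MDP, (10) and Lemmas 3 and 5 give $\|T_n\|_p\lesssim_{\log}1$. Write $\mathbb ET_n$ as the integral of the difference between the distribution functions of $\mathcal N(0,\Gamma^{\rm ex})$ and $T_n$. Cutting this integral at a sufficiently large power of $\log n$ yields

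$$|\mathbb ET_n|\lesssim_{\log}\rho^{\rm Conv}(T_n,\mathcal N(0,\Gamma^{\rm ex}))+n^{-1}.$$

It suffices to find examples with $|\mathbb ET_n|\gtrsim\delta_n$.

Put $\beta_k=c\alpha_k$. We use the following form of Chung's lemma: for $\kappa'>0$,

$$x_{k+1}=(1-(\kappa'+o(1))\beta_k)x_k+(g+o(1))\beta_kk^{-s}\quad\Longrightarrow\quad k^sx_k\to g/\kappa'.\tag{16}$$

It follows by multiplying by $(k+1)^s$, since $1/k=o(\beta_k)$ and $\sum_k\beta_k=\infty$.

**(I) The case $\omega\le2/3$.** Take one action and i.i.d. uniform states $s_k\in\{-1,1\}$. Let $r(s)=s$, $\eta_k=0$ and $f(Q)=(Q(1)-Q(-1))/2$. Then $Q^\star(s)=s$ and $\Sigma\succ0$, so $\Gamma^{\rm ex}>0$ by Theorem 4.

Write $Q_k^{(c)}(s)-s=u_k+sv_k$. The temporal difference is

$$\psi_k=\gamma s_{k+1}(1+v_k)-(1-\gamma)u_k-s_kv_k,$$

and the updates are $u_{k+1}=u_k+\beta_k\psi_k/2$ and $v_{k+1}=v_k+\beta_ks_k\psi_k/2$. Hence

$$\mathbb E[s_{k+1}u_{k+1}]=\frac{\gamma\beta_k}2(1+\mathbb Ev_k),\qquad\mathbb Ev_{k+1}=\Big(1-\frac{\beta_k}2\Big)\mathbb Ev_k-\frac{(1-\gamma)\beta_k}2\,\mathbb E[s_ku_k].$$

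Proposition 3 gives $\mathbb Ev_k\to0$. By (16), $\mathbb Ev_k\sim-\gamma(1-\gamma)\beta_k/2$. The $k$th term of (7) therefore has bias $(1+o(1))\gamma(1-\gamma)\alpha_k$, and $\mathbb ET_n\asymp n^{1/2-\omega}\asymp\delta_n$.

**(II) The case $\omega>2/3$.** Take one state and two uniformly sampled actions. Let $r=0$, let the $\eta_k$ be independent random signs, and let $f=\mathsf M$. Then $Q^\star=0$, and $\Gamma^{\rm ex}>0$ by Proposition 4.

Let $u_k$ be the average of the two coordinates of $X_k^{(c)}$, and let $v_k$ be their difference. Then $\mathsf MX_k^{(c)}=u_k+|v_k|/2$. The variable $v_k$ is centered Gaussian, with

$$\operatorname{Var}v_{k+1}=(1-\beta_k/2)^2\operatorname{Var}v_k+\beta_k^2.$$

Writing $\operatorname{Var}v_k=\beta_k(1+x_k)$ and using $\beta_k^2=o(1/k)$, we get

$$x_{k+1}=(1-(1+o(1))\beta_k)x_k+(\omega+o(1))/k.$$

Thus $x_k\sim\omega/(k\beta_k)$ by (16). With $g=(2\pi)^{-1/2}$,

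$$\tfrac12\mathbb E|v_k|=g\sqrt{\beta_k}+\frac{g\omega/2+o(1)}{k\sqrt{\beta_k}}.$$

Now put $y_k=\mathbb Eu_k-\gamma g\sqrt{\beta_k}/(1-\gamma)$. Equation (4) gives

$$y_{k+1}=\Big(1-\frac{(1-\gamma)\beta_k}2\Big)y_k+\frac{\gamma g}{1-\gamma}\big(\sqrt{\beta_k}-\sqrt{\beta_{k+1}}\big)+\frac{\gamma\beta_k}2\Big(\tfrac12\mathbb E|v_k|-g\sqrt{\beta_k}\Big).$$

Each of the last two terms is asymptotic to a positive multiple of $\sqrt{\beta_k}/k$, with a coefficient depending only on $\gamma$ and $\omega$. By (16), there is $g'>0$, independent of $c$, such that

$$\mathbb E\,\mathsf MX_k^{(c)}=\frac{g\sqrt{\beta_k}}{1-\gamma}+\frac{g'+o(1)}{k\sqrt{\beta_k}}.$$

Extrapolation cancels the first term and leaves $(3g'/2+o(1))/(k\sqrt{\alpha_k})$. Therefore $\mathbb ET_n^X\asymp n^{-(1-\omega)/2}$. The error in (10) is of smaller order because $\omega>2/3$, so $\mathbb ET_n\asymp\delta_n$. ∎
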